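# One switch identifies a latent piecewise-polynomial dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder–decoder methods try to learn the coordinates and the equations of a dynamical system together. Near a non-stationary point of a smooth system this is impossible, because a flexible decoder can absorb the whole vector field. We show that one switch removes the obstruction. Consider an autonomous piecewise-polynomial system of dimension $d\ge2$ and degree $m\ge1$ with generic pieces. It is observed through an unknown smooth sensor, which may be a generic scalar function or any immersion. Fix a piecewise-polynomial model of dimension at most $d$ and degree at most $m$, with an arbitrary smooth decoder. We prove that, for almost every trajectory that crosses the switching set transversally, the model can reproduce the observed signal only if its latent state is an affine image of the true state. The same affine map carries the equations and switches met by the trajectory to those of the model. No process noise, inputs, mode labels or regularity of the encoder are needed. The conclusion fails with one extra latent dimension, or with decoders that are merely Lipschitz. For bounded model classes we also prove Hölder stability at a switch and consistency of least squares under dense noisy sampling. The results cover the unforced dry-friction oscillator and the unforced PP04 climate model.

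## 1 Introduction

A microphone beside a squealing brake records neither the position nor the velocity of the pad. A sediment core records an isotope ratio, which depends on the climate through a law known only roughly. In both cases a system that switches between regimes is seen through one uncalibrated channel, and we would like to know its equations.

Murari, Jansson, Budd and Schönlieb [1] learn the switching hyperplanes and the local dynamics of such systems when the full state is observed. They propose combining their framework with encoder–decoder models, in order to treat indirect observations. A main attraction of their approach is that the learned hyperplanes and equations can be interpreted. This survives in a latent space only if the data determine the latent coordinates.

For smooth systems they need not. Delay and derivative embeddings recover the state only up to a diffeomorphism [2, 3]. Autoencoder methods try to reduce this freedom by asking for simple polynomial equations [4, 5]. However, near any non-stationary point, the flow-box theorem provides a perfect model whose vector field is constant. One might expect discontinuities to make matters worse. We show that they generically reduce the ambiguity to an affine map, which no method can remove.

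Existing identifiability results use other sources of information. For switching latent models they rely on stochastic transitions and restrictions on the decoder [6, 7]. For latent diffusions one can use changes of the noise between environments [8]. Among deterministic results, Trenta et al. [9] treat polynomial equations with invertible observations, once the ambiguity has been reduced to componentwise polynomial maps. Wang et al. [10] treat scalar second-order laws. Closest to our work, Ahuja, Hartford and Bengio [11] show that several mechanisms constrain a representation more than one does. They obtain affine identifiability for affine mechanisms with sufficiently many offsets. Their observation map is injective, and their mechanisms act on a common set of states. In a piecewise-smooth system, different mechanisms act on disjoint regions.

There is also a classical counterpart in control theory. If one may switch between vector fields at will, the outputs determine a minimal analytic realisation up to a diffeomorphism [12], and local equivalence is decided by Lie brackets [13]. We use the bracket criterion. In our setting, however, a trajectory may switch only once, at a place that we neither choose nor know.

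**Main contributions.** The main result is Theorem 4.8. For generic autonomous piecewise-polynomial dynamics and a generic smooth sensor, it shows that a model of no larger dimension and degree, with a smooth decoder, fits almost no crossing signal unless it is an affine copy of the truth along that trajectory. The proof has three parts.

First, we show that a local analytic diffeomorphism carrying a generic pair of polynomial vector fields to another pair of the same degree is affine. We give explicit criteria, which also cover generic pairs differing by a constant jump.

Second, we show that a generic scalar sensor detects any corner in a change of coordinates across a switch. One switching event then determines all Lie brackets of the two adjacent fields, up to a common linear map.

Third, we pass from these local statements to whole trajectories. We assume nothing about how the model chooses its initial states or where it switches.

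**Scope of the results.** We address what the data determine, and do not propose a training algorithm. The main theorem concerns exact signals in continuous time. Inexact fits and noisy samples are treated under additional bounds on the models.

**Outline of the paper.** Section 2 introduces the systems, and Section 3 the data and the models. Section 4 contains the theoretical analysis. Section 5 treats two benchmarks and gives counterexamples when hypotheses are dropped. Section 6 concludes. The genericity computations are in Appendix A.

## 2 Piecewise-polynomial dynamical systems

Fix $d\ge2$ and $m\ge1$. Let $\mathcal V$ be the space of polynomial vector fields on $\mathbb R^d$ of degree at most $m$. A finite arrangement of affine hyperplanes divides $\mathbb R^d$ into open cells $\mathcal P_1,\dots,\mathcal P_K$, and the true system is

$$\dot x=f(x):=f_j(x),\qquad x\in\mathcal P_j,\quad f_j\in\mathcal V. \tag{1}$$

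Fix $T>0$. A solution on $[0,T]$ is a *crossing trajectory* if it starts and ends in open cells and meets the hyperplanes a finite, nonzero number of times. Each meeting point must lie on exactly one hyperplane, and there the two adjacent fields must point strictly to the same side.

Let $U$ be the set of initial states of crossing trajectories, and write $\varphi_t(x)$ for the solution from $x\in U$. By the implicit function theorem, $U$ is open and the crossing times are locally smooth functions of $x$. If $s$ is not a crossing time of $x$, then $\varphi_s$ is a local diffeomorphism at $x$, and its derivative maps $f(x)$ to $f(\varphi_s(x))$. The velocity of a crossing trajectory never vanishes, since each arc has a transversal endpoint.

Smooth means $C^\infty$. We write $e^{tX}$ for the flow of a vector field $X$, $Xu$ for the derivative of $u$ along $X$, and $\Phi_*X$ for the push-forward. The jet $j^\ell u(p)$ is the Taylor polynomial of order $\ell$ at $p$. A function is *flat* at $p$ if all its jets vanish there. For a pair $(X_1,X_2)$ and a bracket word $\alpha$ in two letters, $X_\alpha$ is the corresponding iterated Lie bracket. These brackets, including $X_1$ and $X_2$, span a Lie algebra $\mathcal L$.

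## 3 Learning through an unknown sensor

### 3.1 Dataset

The *sensor* is an unknown smooth map $h:\mathbb R^d\to\mathbb R^q$. A single channel has $q=1$, whereas a video has large $q$. The *signal* from $x\in U$ is

$$y_x(t)=h(\varphi_t(x)),\qquad 0\le t\le T.$$

Neither $x$ nor the crossing times are supplied. In Section 4.4 we also consider noisy samples of $N$ signals,

$$y^i_j=y_{x_i}(jT/J)+\eta^i_j,\qquad i=1,\dots,N,\quad j=1,\dots,J, \tag{2}$$

where the $\eta_j^i\sim\mathsf N(0,\sigma^2I_q)$ are independent of each other and of the initial states.

### 3.2 Latent models

We allow a broad class of competitors, since this strengthens the uniqueness statement.

**Definition 3.1 (Latent model).** A *model* of dimension $n$ and degree at most $m$ consists of:

- finitely many polynomial vector fields $g_l$ on $\mathbb R^n$ of degree at most $m$;
- finitely many smooth *switching hypersurfaces* in $\mathbb R^n$;
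- finitely many smooth *sliding fields*, each defined on a submanifold of dimension less than $n$;
- a smooth *decoder* $k:\mathbb R^n\to\mathbb R^q$.

A *model trajectory* is a continuous curve $z:[0,T]\to\mathbb R^n$ made of finitely many integral arcs of these fields, which changes field only on the switching hypersurfaces. It *reproduces* $y_x$ if $k(z(t))=y_x(t)$ on $[0,T]$.

This includes piecewise-polynomial systems with Filippov's sliding field [14] on the facets and any fixed smooth sliding rule on their intersections. The time-independent networks of [1] are piecewise affine on a finite arrangement. They therefore give models of degree one, whatever their width and depth.

No encoder appears in the definition. The trajectory $z$ may depend on the entire signal in any way.

## 4 Theoretical analysis

We first study changes of coordinates that act on two vector fields at once. We then show that the signals force such a change of coordinates to exist.

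### 4.1 Rigid pairs of vector fields

**Definition 4.1 (Rigid pair).** A pair $(X_1,X_2)\in\mathcal V^2$ is *rigid* if:

- **(R1)** $\mathcal L$ spans $\mathbb R^d$ at every point;
- **(R2)** every germ of an analytic diffeomorphism $\Phi$ with $\Phi_*X_1,\Phi_*X_2\in\mathcal V$ is affine;
- **(R3)** only finitely many invertible affine maps preserve both fields.

**Theorem 4.2 (Generic rigidity).** All pairs outside a proper algebraic subset of $\mathcal V^2$ are rigid. Moreover, for each constant field $b\ne0$, the pair $(X,X+b)$ is rigid for all $X$ outside a proper algebraic subset of $\mathcal V$.

In particular, for almost every choice of the pieces in (1), all adjacent pairs are rigid. Unlike the rigidity of polynomial foliations of the complex projective plane [15], the hypothesis in (R2) is local and real. The theorem follows from the next two criteria, whose genericity is checked in Appendix A.

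**Proposition 4.3 (Affine pieces).** Let $m=1$. Suppose that $\mathcal L$ contains all constant fields. Suppose also that the eigenvalues of the linear part $M$ of $X_1$ satisfy $\lambda_i+\lambda_j\ne\lambda_l$ for all $i,j,l$. Then the pair is rigid.

*Proof.* Let $\Phi$ be a germ at $p$ as in (R2). It carries $\mathcal L$ to affine fields, so

$$D\Phi(x)v=B_v\Phi(x)+c_v,\qquad v\in\mathbb R^d, \tag{3}$$

where the matrix $B_v$ and the vector $c_v$ are linear in $v$. Thus $\Phi(p+v)$ is the time-one solution of $\dot y=B_vy+c_v$ from $\Phi(p)$. This formula extends $\Phi$ analytically to $\mathbb R^d$. Identity (3) persists, as does $D\Phi\,X_1=Y_1\circ\Phi$ with $Y_1$ affine. Moreover, $D\Phi(p+v)=e^{B_v}D\Phi(p)$ is invertible.

The eigenvalue condition makes $M$ invertible, so $X_1$ has a unique zero $x_*$. Put $Q=D\Phi(x_*)^{-1}D^2\Phi(x_*)$. Differentiating $D\Phi\,X_1=Y_1\circ\Phi$ once and twice at $x_*$ gives

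$$Q(Mu,v)+Q(u,Mv)-MQ(u,v)=0.$$

The operator acting on $Q$ has eigenvalues $\lambda_i+\lambda_j-\lambda_l$, so $Q=0$. By (3), $B_vD\Phi(x_*)=0$ for every $v$. Hence $B_v=0$ and $\Phi$ is affine.

An affine symmetry of the pair preserves every constant field and fixes $x_*$, so it is the identity. Property (R1) is immediate. ∎

For a polynomial field $Z$, let $Z^{(a)}$ denote its homogeneous part of degree $a$.

**Proposition 4.4 (Nonlinear pieces).** Let $m\ge2$. The pair is rigid if the following conditions hold.

- **(H1)** $\mathcal L$ spans $\mathbb C^d$ over $\mathbb C$ at every point of $\mathbb C^d$.
- **(H2)** The rational functions $\det(Z_1,\dots,Z_d)/\det(Z_1',\dots,Z_d')$, with $Z_i,Z_i'\in\mathcal L$, include $d$ algebraically independent ones.
- **(H3)** For every $v\in\mathbb C^d\setminus\{0\}$, some $Z\in\mathcal L$ of degree $a\ge2$ has $Z^{(a)}(v)\notin\mathbb Cv$.
- **(H4)** $X_1^{(m)}$ and $X_2^{(m)}$ have no common zero in $\mathbb C^d\setminus\{0\}$.

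*Proof.* Let $\Phi$ be as in (R2), and put $P=\Phi^{-1}$ and $Y_i=\Phi_*X_i$. For each $Z\in\mathcal L$ the field $Y=\Phi_*Z$ is polynomial, and

$$DP\,Y=Z\circ P. \tag{4}$$

*Step 1: $P$ is algebraic.* Let $\rho=(\rho_1,\dots,\rho_d)$ consist of independent ratios from (H2). The factor $\det DP$ cancels in each ratio, so $\rho\circ P$ is rational by (4). Each coordinate function is algebraic over $\mathbb C(\rho_1,\dots,\rho_d)$. Hence each component of $P$ is an algebraic function.

Consequently, $P$ continues to a finitely-valued holomorphic map off an algebraic hypersurface $\Delta\subset\mathbb C^d$, and every branch satisfies (4). Near a smooth point of $\Delta$, choose holomorphic coordinates $(u,w)$ with $\Delta=\{u=0\}$. Each branch has a convergent Puiseux expansion

$$P=\sum_\kappa v_\kappa(w)u^\kappa,$$

whose rational exponents are bounded below and have a common denominator. We call $Y$ *tangent* if the function $\beta=(Yu)|_{u=0}$ vanishes identically.

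*Step 2: there are no poles.* Suppose that the leading term is $v(w)u^{-\kappa}$ with $\kappa>0$. Choose $w_0$ with $v(w_0)\neq0$, and choose $Z$ for this vector by (H3). The right side of (4) has leading term $Z^{(a)}(v(w))u^{-a\kappa}$. Its coefficient is not a multiple of $v(w)$ for $w$ near $w_0$.

If $Y$ is tangent, all exponents on the left side are at least $-\kappa>-a\kappa$. Otherwise, the left side has leading term $-\kappa\beta(w)v(w)u^{-\kappa-1}$, whose coefficient is a multiple of $v(w)$. Both cases are impossible.

*Step 3: there is no branching.* All exponents are now non-negative. Suppose that $Y_1$ and $Y_2$ are both tangent. Setting $u=0$ in (4) shows that their restrictions to $\Delta$ are related to $X_1$ and $X_2$ by the map $v_0$. The same holds for all brackets. Thus $\mathcal L$ evaluated at $v_0(w)$ lies in the image of $Dv_0(w)$, which has dimension at most $d-1$. This contradicts (H1).

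Hence some $Y_i$ is not tangent. Suppose that a non-integer exponent occurs, and let $\kappa$ be the least one. Then $DP\,Y_i$ contains the nonzero term $\kappa\beta v_\kappa u^{\kappa-1}$. All non-integer exponents in $X_i\circ P$ are at least $\kappa$, which is a contradiction.

Every branch therefore extends holomorphically across the smooth points of $\Delta$. The singular set of $\Delta$ has complex codimension at least two in $\mathbb C^d$, so its complement is simply connected. Thus $P$ is single-valued, and it extends to $\mathbb C^d$ by Hartogs' theorem. An entire algebraic map is polynomial.

*Step 4: the degree is one.* Let $e=\deg P$. By (H4), one of the maps $X_i\circ P$ has degree $em$. By (4), $em\le e-1+m$. Since $m\ge2$, we get $e=1$. This proves (R2).

Property (R1) follows from (H1). For (R3), let $\Omega$ be the nonempty Zariski-open set where the denominators of $\rho$ are nonzero and $D\rho$ is invertible. An affine symmetry preserves $\Omega$ and $\rho$, and the fibres of $\rho|_\Omega$ are finite. A fixed real point of $\Omega$ thus has finitely many possible images. By (R1), its image also determines the derivative of the symmetry. ∎

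### 4.2 Regular sensors and a single switch

The data do not directly provide one map that conjugates both fields. They provide a map on each side of the switch, and the two could meet at a corner.

To describe this, take $X_1,X_2,Y_1,Y_2\in\mathcal V$ and smooth germs $\xi,\zeta:(\mathbb R^{d-1},0)\to\mathbb R^d$. These germs represent the true and latent states at the moment of switching. Put $p=\xi(0)$, $\tilde p=\zeta(0)$ and

$$F_i(t,w)=e^{tX_i}\xi(w),\qquad G_i(t,w)=e^{tY_i}\zeta(w). \tag{5}$$

If all four maps are local diffeomorphisms, define

$$\Phi_i=G_i\circ F_i^{-1},\qquad \Theta=\Phi_1^{-1}\circ\Phi_2.$$

Then $(\Phi_i)_*X_i=Y_i$. We call any such $\Theta$ a *transition germ* at $p$.

We next fix the order to which a corner must be excluded. The entries of $Y_\alpha(0)-BX_\alpha(0)$ are polynomials in the coefficients of the four fields and in the entries of a matrix $B$. By Hilbert's basis theorem, finitely many of them generate the ideal of all of them. Since $\mathcal V$ is invariant under translations, there is $r=r(d,m)\ge m+1$ such that

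$$Y_\alpha(\tilde p)=BX_\alpha(p)\ \text{ for all words of length at most } r\quad\Longrightarrow\quad Y_\alpha(\tilde p)=BX_\alpha(p)\ \text{ for all words}. \tag{6}$$

Finally, put $D=\dim\mathcal V$ and fix an integer $\ell>\max\{r,D+2d\}$ with

$$\frac12\binom{\ell-r+d}{d}>4D+2d\binom{\ell+d-1}{d-1}+d. \tag{7}$$

This is possible because the left side grows like $\ell^d$ and the right side like $\ell^{d-1}$.

**Definition 4.5 (Regular sensor).** A smooth sensor $h$ is *regular* if the following hold at every point $p$.

- **(S1)** For each $X\in\mathcal V$ with $X(p)\ne0$, the map $O_X=(h,Xh,\dots,X^{\ell-1}h)$ is an immersion at $p$.
- **(S2)** Each transition germ at $p$ with $j^\ell(h\circ\Theta)(p)=j^\ell h(p)$ agrees with the identity to order $r$ at $p$.

The definition involves only $d$ and $m$, so one regular sensor serves for all systems (1). Condition (S1) is the usual differential observability condition, and its genericity follows the standard argument [2, 3]. The essential condition here is (S2).

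**Theorem 4.6 (Almost every scalar sensor is regular).** For every smooth $h_0:\mathbb R^d\to\mathbb R$, the sensor $h_0+\pi$ is regular for Lebesgue-almost every polynomial $\pi$ of degree at most $\ell$. Every immersion is regular, and so is every sensor with one regular component.

The reason is that transition germs depend on functions of $d-1$ variables, whereas invariance under one of them constrains a function of $d$ variables.

*Proof.* The last sentence follows directly from the definition. For the first, take $p=0$. Let $\mathcal J$ be the algebra of scalar $\ell$-jets at $0$. We show that the jets violating (S1) or (S2) form a semialgebraic set $\mathcal B\subset\mathcal J$ of codimension greater than $d$. We use the standard bounds on dimensions of semialgebraic fibres and projections [16].

Fix $X$ with $X(0)\ne0$ and a vector $v\ne0$. The functional $h\mapsto D(X^jh)(0)v$ has order exactly $j+1$. These functionals are therefore independent for $0\le j<\ell$. Allowing $X$ and $v$ to vary, failure of (S1) has codimension at least $\ell-D-d>d$.

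Now fix a transition germ that differs from the identity at some order at most $r$. Consider the linear operator

$$L:\mathcal J\to\mathcal J,\qquad Lu=u\circ\Theta-u.$$

For some coordinate $x_i$, the jet $\delta=Lx_i$ has a nonzero term of degree at most $r$. Multiplication by $\delta$ is injective on polynomials of degree at most $\ell-r$, so

$$\dim(\delta\mathcal J)\ge\binom{\ell-r+d}{d}.$$

If $u\in\ker L$, then $L(ux_i)=u\delta$. Hence $\delta\ker L\subset\operatorname{im}L$. Since $\ker L$ has codimension $\operatorname{rank}L$, we obtain

$$\operatorname{rank}L\ge\dim(\delta\ker L)\ge\dim(\delta\mathcal J)-\operatorname{rank}L.$$

Thus the jets invariant under $\Theta$ have codimension at least $\frac12\binom{\ell-r+d}{d}$.

We may translate $\tilde p$ to $0$ without changing $\Theta$. The $\ell$-jet of $\Theta$ is then a rational function of the four fields and of the $\ell$-jets of $\xi$ and $\zeta$. These involve at most $4D+2d\binom{\ell+d-1}{d-1}$ parameters. By (7), failure of (S2) also has codimension greater than $d$.

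For each $p$, the jet of $h_0+\pi$ at $p$ determines $\pi$, smoothly in $p$ and in the jet. The polynomials $\pi$ for which regularity fails somewhere therefore lie in a smooth image of $\mathbb R^d\times\mathcal B$. The latter set has dimension less than $\dim\mathcal J$, so its image is null. ∎

**Proposition 4.7 (A single switch).** Let $h$ be regular, and suppose that $F_1,F_2$ in (5) are local diffeomorphisms. Let $k$ be smooth and satisfy

$$j^\ell(k\circ G_i)(0)=j^\ell(h\circ F_i)(0),\qquad i=1,2. \tag{8}$$

1. The maps $G_1,G_2$ are local diffeomorphisms, and $j^r\Phi_1(p)=j^r\Phi_2(p)$.
2. If $(X_1,X_2)$ is rigid, the affine map $A(x)=\tilde p+D\Phi_1(p)(x-p)$ satisfies $A_*X_i=Y_i$ for $i=1,2$.

*Proof.* We have $\partial_t^j(h\circ F_i)=(X_i^jh)\circ F_i$, and similarly for $k\circ G_i$. By (8), the maps $O_{X_i}\circ F_i$ and $(k,\dots,Y_i^{\ell-1}k)\circ G_i$ have the same derivative at $0$. It has rank $d$ by (S1), so $DG_i(0)$ is invertible.

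Up to order $\ell$ we now have $k\circ\Phi_i=h$, and hence

$$h\circ\Theta=k\circ\Phi_1\circ\Theta=k\circ\Phi_2=h.$$

Condition (S2) gives the first statement.

Put $B=D\Phi_1(p)$. The map $\Phi_1$ carries $X_1$ to $Y_1$, and it carries $X_2$ to a field with the same $(r-1)$-jet at $\tilde p$ as $Y_2$. Brackets of length at most $r$ depend only on these jets. By (6), $Y_\alpha(\tilde p)=BX_\alpha(p)$ for every word $\alpha$.

We conclude as in the bracket criterion of Krener [13]. Nagano's theorem [17] states that a Lie algebra of analytic vector fields has an analytic integral manifold through each point, whose tangent spaces are the evaluations of the algebra. Apply it to the algebra generated by the fields $(X_i,Y_i)$ on $\mathbb R^{2d}$.

By (R1), the tangent space at $(p,\tilde p)$ is the graph of $B$. The integral manifold is therefore locally the graph of an analytic diffeomorphism $\Phi$ with $\Phi(p)=\tilde p$ and $D\Phi(p)=B$. Both fields are tangent to this graph, so $\Phi_*X_i=Y_i$. By (R2), $\Phi=A$. ∎

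### 4.3 Identifiability of the state, the dynamics and the geometry

Let $U_*\subset U$ be the open set of states whose trajectories make at least one crossing between a rigid pair of pieces. By Theorem 4.2, $U_*=U$ for almost every choice of pieces.

**Theorem 4.8 (One switch identifies the system).** Let $h$ be a regular sensor for the system (1). Fix a model of dimension $n\le d$ and degree at most $m$. For almost every $x\in U_*$ the following holds. If a model trajectory $z$ reproduces $y_x$, then $n=d$, and there is an invertible affine map $A$ with these properties.

1. **State.** $z(t)=A\varphi_t(x)$ for all $t\in[0,T]$.
2. **Dynamics.** The curve $z$ has no sliding arc. If $\varphi_t(x)$ follows $f_j$ and $z(t)$ follows $g_l$ on a common time interval, then $g_l=A_*f_j$ on all of $\mathbb R^d$.
3. **Geometry.** Suppose that the model's switching hypersurfaces are hyperplanes. If the true trajectory crosses a hyperplane $H$ between two different polynomial fields, then $A(H)$ is one of them.
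4. **Sensor.** The map $k\circ A-h$ is flat at every point of the true trajectory. In particular, $k\circ A=h$ everywhere if $h$ and $k$ are analytic.

The exceptional null set depends on the model. Thus one signal does not suffice for training. Once a model has been fixed, however, an exact fit to one new signal certifies it along that trajectory with probability one, provided the initial state has a density on $U_*$.

*Proof.* We use two elementary facts about null sets.

(a) If $\mathcal Z\subset\mathbb R^d$ is null, then for almost every $x\in U$ we have $\varphi_s(x)\notin\mathcal Z$ at all rational non-crossing times $s$. This holds because $\varphi_s$ is a local diffeomorphism.

(b) A smooth function $u$ is flat at almost every point of its zero set. Indeed, any other zero lies on one of the countably many hypersurfaces $\{\partial^\gamma u=0,\ \nabla\partial^\gamma u\ne0\}$.

Given $x$ and a reproducing trajectory $z$, call a time in $(0,T)$ a *junction* if the true trajectory crosses a hyperplane or $z$ changes field. Between junctions, the true trajectory follows one piece $X$ and $z$ follows one field $Y$. Differentiating the signal gives

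$$(Y^jk)(z(t))=(X^jh)(\varphi_t(x)),\qquad j\ge0. \tag{9}$$

By continuity, (9) also holds at the endpoints of the interval. All null sets discarded below are independent of the choice of $z$.

*Step 1: countably many smooth encoders suffice.* Fix a true piece $X$ and a model field $Y$, and put $\widetilde O_Y=(k,\dots,Y^{\ell-1}k)$. By (S1), the set $\{X\ne0\}$ has a countable cover by open sets $W$ on which $\Pi O_X$ is a diffeomorphism onto its image, for some projection $\Pi$ onto $d$ coordinates. Consider the countably many smooth maps

$$R=(\Pi O_X|_W)^{-1}\circ\Pi\widetilde O_Y,$$

each defined on an open subset of the manifold carrying $Y$. If $s\in(0,T)$ is not a junction, (9) gives $\varphi_s(x)=R(z(s))$ for one of them.

By Sard's theorem and (a), we may assume that $\varphi_s(x)$ is not a critical value of any $R$ for rational non-crossing $s$. Every field followed by $z$ is then defined on a manifold of dimension $d$. Hence $n=d$, and $z$ has no sliding arc.

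Cover the regular points of each $R$ by countably many open sets on which it is invertible. This gives a countable family $\mathcal E$ of local diffeomorphisms such that, at each rational non-junction time $s\in(0,T)$,

$$z(s)=E(\varphi_s(x))\quad\text{for some }E\in\mathcal E.$$

*Step 2: countably many smooth maps describe the junctions.* For rational $s$, $E\in\mathcal E$ and a polynomial model field $Y$, set

$$\Gamma(x,t)=e^{(t-s)Y}E(\varphi_s(x))$$

on its open domain, where $s$ is not a crossing time of $x$. By Step 1, on each closed interval between junctions, $z$ equals one of the curves $\Gamma(x,\cdot)$.

Each $\Gamma$ is a submersion. For a switching hypersurface $S$ of the model, $\Gamma^{-1}(S)$ is therefore a $d$-dimensional manifold. Discard the critical values of its projection $(x,t)\mapsto x$. Its regular points are covered by countably many smooth graphs $t=\theta(x)$. We restrict these graphs to the open sets where $\theta(x)\in(0,T)$ is not a true crossing time. The true crossing times are given by countably many further smooth functions $\theta$.

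For each such $\theta$ and each $\Gamma$, define the smooth maps

$$\xi(x)=\varphi_{\theta(x)}(x),\qquad \zeta(x)=\Gamma(x,\theta(x)).$$

We have obtained a countable family of triples $(\theta,\xi,\zeta)$. For every remaining $x$, every reproducing $z$ and every junction $\tau$, one triple satisfies $\theta(x)=\tau$ and $\zeta(x)=z(\tau)$.

*Step 3: identities at $x$ hold to all orders.* Let $\mathcal A$ be the set of invertible affine maps carrying some rigid pair of true pieces to a pair of polynomial model fields. It is finite by (R3). Consider the functions

$$(Y^jk)\circ\zeta-(X^jh)\circ\xi,\qquad \zeta-A\circ\xi,\qquad u\circ A\circ\xi,\qquad (k\circ A-h)\circ\varphi_s. \tag{10}$$

Here the triple, the true piece $X$, the polynomial model field $Y$, the integer $j\ge0$, the map $A\in\mathcal A$ and the rational time $s$ are arbitrary. The last function is taken where $s$ is not a crossing time. The function $u$ ranges over one affine defining function for each model hyperplane.

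This is a countable list of smooth functions on open sets. By (b), after discarding a null set, each of them that vanishes at $x$ is flat at $x$.

*Step 4: analysis of a junction.* Fix a remaining $x$, a reproducing $z$ and a junction with its triple. Let $X_1,Y_1$ be the incoming fields and $X_2,Y_2$ the outgoing ones. Restrict $\xi$ and $\zeta$ to a hyperplane through $x$ transversal to $f(x)$, with coordinates $w\in\mathbb R^{d-1}$ centred at $x$.

The restricted $\xi$ is an immersion transversal to $X_1$. Indeed, this holds for $\varphi_s$ at a fixed time $s$ just before the junction. Flowing on for a time depending on $w$ preserves the property, since that dependence only adds multiples of $X_1$ to the derivative.

The restricted $\xi$ is also transversal to $X_2$. At a true crossing it parametrises a piece of the hyperplane, and at any other junction $X_2=X_1$. Thus $F_1,F_2$ in (5) are local diffeomorphisms.

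By (9), the first function in (10) vanishes at $x$ for both pairs $(X_i,Y_i)$ and all $j$. It is therefore flat there. Its restriction to the chosen hyperplane is $\partial_t^j(k\circ G_i-h\circ F_i)|_{t=0}$. Hence (8) holds, and Proposition 4.7 applies at every junction.

*Step 5: propagation.* At a crossing between a rigid pair, Proposition 4.7 gives $A\in\mathcal A$ with $A\xi(x)=\zeta(x)$ and $A_*X_i=Y_i$. By uniqueness for ordinary differential equations, $z(t)=A\varphi_t(x)$ on the two adjacent intervals.

At the next junction we therefore have $Y_1=A_*X_1$ and $\zeta(x)=A\xi(x)$. By Step 3, $\zeta-A\circ\xi$ is flat at $x$. Thus $G_1$ and $A\circ F_1$ have the same Taylor series, and so do $\Phi_1$ and $A$.

The first part of Proposition 4.7 shows that $\Phi_2$ agrees with $A$ to order $r$. Consequently, $Y_2$ and $A_*X_2$ have the same $(r-1)$-jet at a point. Both are polynomials of degree at most $m\le r-1$, so they are equal. Induction forwards and backwards in time proves statements 1 and 2.

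In statement 3, the model changes field at the crossing. Hence $A\xi(x)$ lies on a model hyperplane $\{u=0\}$. Then $u\circ A\circ\xi$ is flat at $x$, so the affine function $u\circ A$ vanishes on $H$.

Finally, the last function in (10) vanishes at $x$. Therefore $k\circ A-h$ is flat at $\varphi_s(x)$ for a dense set of times $s$. Continuity gives statement 4. ∎

### 4.4 Inexact fits and noisy data

We first show that a small error near one switch forces a small error in the equations. Here the latent switching states are assumed to depend smoothly on the trajectory.

**Proposition 4.9 (Hölder stability).** Fix a rigid pair $(X_1,X_2)$, a regular sensor $h$, and an immersion $\xi$ transversal to both fields. For every sufficiently large $\Lambda$ and sufficiently small $\delta>0$, there are $C,\vartheta>0$ with the following property.

Suppose that the coefficients of $Y_1,Y_2\in\mathcal V$ and the $C^{\ell+1}$ norms of $\zeta$ and $k$ are at most $\Lambda$. Suppose also that, for $i=1,2$,

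$$|k(G_i(t,w))-h(F_i(t,w))|\le\varepsilon\le1\qquad\text{for } |w|\le\delta,\quad 0\le(-1)^it\le\delta.$$

Then there is an invertible affine map $A$, with the coefficients of $A$ and $A^{-1}$ bounded by $C$, such that

$$\sum_{i=1}^2\|Y_i-A_*X_i\|+\|j^1(\zeta-A\circ\xi)(0)\|\le C\varepsilon^\vartheta.$$

The last term controls the position and the tangent plane of the latent switch.

*Proof.* For small $\delta$, depending on $\Lambda$, the maps $k\circ G_i-h\circ F_i$ are uniformly bounded in $C^{\ell+1}$. On a half-ball of radius $\delta\varepsilon^{1/(\ell+1)}$, their Taylor polynomials of order $\ell$ are therefore $O(\varepsilon)$. After rescaling, equivalence of norms on polynomials bounds all their coefficients by $C\varepsilon^{1/(\ell+1)}$.

These coefficients form a polynomial map $\Psi$ of $(Y_1,Y_2,j^\ell\zeta(0),j^\ell k(\tilde p))$, which ranges over a compact box. For large $\Lambda$ the box contains the true parameters, at which $\Psi=0$. The Łojasiewicz inequality [16, Section 2.6] bounds the distance to the zero set of $\Psi$ in the box by a constant times a positive power of $|\Psi|$.

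At each zero, Proposition 4.7 gives an affine map $A$ with $Y_i=A_*X_i$ and $j^1\zeta(0)=j^1(A\circ\xi)(0)$. This map depends continuously on the zero, so $A$ and $A^{-1}$ are bounded. Taking a nearest zero completes the proof. ∎

We now turn to the samples (2). Let $\mathcal M$ be the class of $d$-dimensional models with fixed numbers of fields in $\mathcal V$ and of hyperplanes, and with no sliding fields. We require that the coefficients and the distances of the hyperplanes from the origin are at most $\Lambda$. We also require $\|k\|_{C^j(\mathbb R^d)}\le\Lambda_j$ for a fixed sequence $(\Lambda_j)$.

Call a model trajectory *admissible* if it has at most a fixed number of arcs and satisfies $|z|\le\Lambda$. We keep only the models that have an admissible trajectory. With locally uniform convergence of decoders, limits of admissible trajectories are admissible, and $\mathcal M$ is a compact metrisable space.

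**Corollary 4.10 (Consistency at every noise level).** Let $h$ be regular. Let the $x_i$ be independent, with an absolutely continuous law $\nu$ supported on a compact subset of $U_*$. Let $\mathcal M_0\subset\mathcal M$ consist of the models that reproduce $\nu$-almost every signal by an admissible trajectory, and assume that $\mathcal M_0$ is nonempty. Let $\widehat\mu$ be obtained from a measurable minimiser of

$$\sum_{i=1}^N\sum_{j=1}^J|y^i_j-k(z_i(jT/J))|^2$$

over models in $\mathcal M$ and their admissible trajectories $z_1,\dots,z_N$.

For every fixed $\sigma$, we have $\operatorname{dist}(\widehat\mu,\mathcal M_0)\to0$ in probability as $N,J\to\infty$. Every model in $\mathcal M_0$ satisfies conclusions 1–4 of Theorem 4.8 for $\nu$-almost every $x$.

*Proof.* The last statement follows from Theorem 4.8. For the first, let $u_i$ be the difference between the fitted and true signals. These functions are uniformly bounded and uniformly Lipschitz. Comparison with a model in $\mathcal M_0$ gives

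$$\sum_{i,j}|u_i(jT/J)|^2\le2\sum_{i,j}\eta^i_j\cdot u_i(jT/J).$$

By summation by parts, the sum over $j$ on the right is at most $C\max_{a\le J}|\sum_{j\le a}\eta^i_j|$. Its expectation is $O(\sqrt J)$ by Doob's inequality. Replacing Riemann sums by integrals yields

$$\mathbb E\,\frac1N\sum_i\|u_i\|_{L^2(0,T)}^2=O(J^{-1/2}).$$

Let $e(\mu,x)$ be the minimum of $\|k\circ z-y_x\|_{L^2}$ over admissible trajectories of $\mu$. These functions are bounded and equicontinuous in $x$, uniformly in $\mu$. The law of large numbers therefore holds uniformly in $\mu$, and $\int e(\widehat\mu,x)\,d\nu(x)\to0$ in probability.

By compactness of admissible trajectories and Fatou's lemma, this integral is lower semicontinuous in $\mu$. Its zero set is $\mathcal M_0$. It is thus bounded away from zero outside any neighbourhood of $\mathcal M_0$. ∎

## 5 Benchmarks and counterexamples

### 5.1 Dry friction and PP04

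In both benchmarks the pieces are affine, with a common linear part $M$ and a constant difference $b$. Brackets produce the constant fields $b,Mb,M^2b,\dots$. By Proposition 4.3, the pair is rigid if these vectors span $\mathbb R^d$ and no eigenvalue of $M$ is a sum of two eigenvalues.

**The dry-friction oscillator.** Without forcing, the equations are

$$\dot q=p,\qquad \dot p=-q-cp-\mu\operatorname{sign}(p).$$

Let $\mu>0$ and $0\le c<2$, which includes the values used in [1]. The jump is a multiple of $(0,1)$, so $b$ and $Mb$ are independent. The eigenvalues are non-real and have modulus one. A sum of two of them is real or has modulus two. Hence the pair is rigid.

**The PP04 model.** For the climate model of [18], with the coefficients of [1] and the insolation forcing set to zero,

$$M=\begin{pmatrix}-1/15&0&-13/150\\ 1/12&-1/12&0\\ -1/10&0&-1/5\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\7/50\end{pmatrix}.$$

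The vectors $b,Mb,M^2b$ successively introduce the third, first and second coordinates, so they are independent. The eigenvalues are $-1/12$ and $(-2\pm\sqrt{2.95})/15$, or approximately $-0.083$, $-0.019$ and $-0.248$. Their pairwise sums are approximately $-0.038$, $-0.102$, $-0.167$, $-0.267$, $-0.331$ and $-0.496$. Hence this pair is also rigid.

Theorem 4.8 therefore applies to a generic scalar proxy of this system. As a competitor, take any time-independent network of [1] with three latent variables and a smooth decoder. If it reproduces a positive-measure set of crossing signals, then it contains both PP04 vector fields and their switching plane, up to one affine change of coordinates.

### 5.2 The role of the hypotheses

**Proposition 5.1 (Failure of identifiability).** Let $h$ be any smooth sensor. Near a non-stationary point inside a cell, all sufficiently short signals are reproduced by a constant field on $\mathbb R^d$ with a smooth decoder. Near a transversal crossing, all sufficiently short signals are reproduced by each of the following:

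1. a constant field on $\mathbb R^d$, with no switch and a Lipschitz decoder;
2. two constant fields on $\mathbb R^{d+1}$, with one switching hyperplane and a smooth decoder;
3. a model on $\mathbb R^d$, of unrestricted polynomial degree and with one switching hyperplane, whose state is a non-affine function of the true state.

Except in the last case, the latent equations do not depend on the true system.

*Proof.* The first assertion is the flow-box theorem. Near a crossing from $X_1$ to $X_2$, let $\xi$ parametrise the hyperplane and define $F_1,F_2$ by (5). We construct decoders near the origin and extend them with a cutoff.

For statement 1, use the field $\partial_t$ in coordinates $(t,w)$. Set $k=h\circ F_1$ for $t\le0$ and $k=h\circ F_2$ for $t\ge0$.

For statement 2, use coordinates $(u,v,w)$. Take the field $\partial_u$ where $u+v<0$ and $\partial_v$ where $u+v>0$, and set

$$k(u,v,w)=h(F_1(u,w))+h(F_2(v,w))-h(\xi(w)).$$

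The solution $(\min\{t,0\},\max\{t,0\},w)$ reproduces the signal that crosses at $\xi(w)$ at time zero.

For statement 3, choose affine coordinates in which the hyperplane is $\{x_1=0\}$. Transport the system and the sensor by $x\mapsto x+x_1^2e_2$. This map has a polynomial inverse and preserves the hyperplane. ∎

## 6 Discussion and conclusion

For generic autonomous piecewise-polynomial systems and regular sensors, crossing signals determine the latent state up to an affine map, among models with smooth decoders and no larger dimension and degree. They also determine the equations and switches met along the way. A switch is informative because two vector fields can be compared there at the same state.

The results have two consequences for the design of latent models. The decoder should be smooth, since a decoder with corners can take over the role of the switch. The latent dimension should be minimal, since a single extra variable allows a local fit with equations unrelated to the truth.

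Several restrictions remain. We do not treat external forcing or use sliding portions of the true trajectories. The order $r$ and the exponent $\vartheta$ are not explicit, and Corollary 4.10 concerns global minimisers and gives no rate. Effective bounds and a training method with guarantees are natural next steps.

## References

1. D. Murari, E. Jansson, C. Budd and C.-B. Schönlieb, *Learning piecewise-smooth dynamical systems*, arXiv:2608.19785, 2026.
2. F. Takens, *Detecting strange attractors in turbulence*, Lecture Notes in Math. 898, Springer, 1981.
3. D. Aeyels, *Generic observability of differentiable systems*, SIAM J. Control Optim. 19 (1981).
4. K. Champion, B. Lusch, J. N. Kutz and S. L. Brunton, *Data-driven discovery of coordinates and governing equations*, Proc. Natl. Acad. Sci. USA 116 (2019).
5. J. Bakarji, K. Champion, J. N. Kutz and S. L. Brunton, *Discovering governing equations from partial measurements with deep delay autoencoders*, Proc. R. Soc. A 479 (2023).
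6. C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang and Y. Li, *On the identifiability of regime-switching models with multi-lag dependencies*, arXiv:2601.03325, 2026.
7. C. Balsells-Rodas, Z. Xiang, X. Sumba and Y. Li, *End-to-end identifiable recurrent switching dynamical systems*, arXiv:2605.06315, 2026.
8. Y. Wang, W. Wang, H. Li, M. Gong and K. Zhang, *Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts*, arXiv:2606.28228, 2026.
9. A. Trenta, R. Massidda, D. Bacciu and S. Magliacane, *Identifying ODEs from unstructured data with causal representation learning*, arXiv:2609.37083, 2026.
10. W. Wang, Y. Wang, Z. Jiang, S. Xie and M. Gong, *On parameters of nonlinear scalar dynamics from video: invariants, calibration, and identifiability*, arXiv:2609.38877, 2026.
11. K. Ahuja, J. Hartford and Y. Bengio, *Properties from mechanisms: an equivariance perspective on identifiable representation learning*, arXiv:2110.15796, 2021.
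12. H. J. Sussmann, *Existence and uniqueness of minimal realizations of nonlinear systems*, Math. Systems Theory 10 (1977).
13. A. J. Krener, *On the equivalence of control systems and the linearization of nonlinear systems*, SIAM J. Control 11 (1973).
14. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
15. Yu. Ilyashenko and V. Moldavskis, *Total rigidity of generic quadratic vector fields*, arXiv:1010.5736, 2010.
16. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
17. T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan 18 (1966).
18. D. Paillard and F. Parrenin, *The Antarctic ice sheet and the triggering of deglaciations*, Earth Planet. Sci. Lett. 227 (2004).
19. C. Lobry, *Une propriété générique des couples de champs de vecteurs*, Czechoslovak Math. J. 22 (1972).

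## Appendix A. Proof of Theorem 4.2

We count dimensions over $\mathbb C$. This suffices because a proper complex algebraic subset meets the real coefficient space in a proper real algebraic subset.

**Affine pairs.** The eigenvalue condition in Proposition 4.3 is generic. So is the condition that $b,Mb,\dots,M^{d-1}b$ span, for fixed $b\ne0$. This settles pairs with a constant jump.

For general pairs, generating all affine fields is a Zariski-open condition. It holds for

$$X_1=\sum_i3^ix_i\partial_i,\qquad X_2=\sum_i\partial_i+\sum_{i\ne j}x_j\partial_i.$$

Indeed, the terms of $X_2$ are eigenvectors of $\operatorname{ad}_{X_1}$ with the distinct eigenvalues $-3^i$ and $3^j-3^i$. Each therefore belongs to $\mathcal L$. They generate the constant fields and the traceless linear fields, and $X_1$ has nonzero trace.

**General pairs with $m\ge2$: conditions (H2)–(H4).** For fixed $v\ne0$, the conditions $X_1^{(m)}(v),X_2^{(m)}(v)\in\mathbb Cv$ have codimension $2(d-1)$. The direction of $v$ has $d-1$ parameters. A generic pair therefore admits no such $v$, which gives (H3) and (H4).

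For (H2), it suffices to find one pair for which $d$ ratios, formed from fixed bracket words, have nonzero Jacobian. Take $X_1=\sum_i3^ix_i\partial_i$ and $X_2=\sum_i\partial_i$. The fields $\operatorname{ad}_{X_1}^jX_2$, $0\le j<d$, form a constant frame. By Cramer's rule, the coordinates of $X_1$ in this frame are ratios of the required kind. They are independent linear functions.

**General pairs with $m\ge2$: condition (H1).** We adapt the counting idea of Lobry [19] to fields of bounded degree. It suffices to show that the pairs whose brackets fail to span at $0$ have codimension greater than $d$, since translations add only $d$ parameters.

Let $\gamma(t)$ be the trajectory of a field $X$ through $0$, and suppose that its linear span $W$ has dimension $j$. The space spanned by $1,\gamma_1,\dots,\gamma_d$ has a basis with $j+1$ distinct orders of vanishing at $t=0$. Products of two basis elements have at least $2j+1$ distinct orders. Since $m\ge2$,

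$$\dim\{u\circ\gamma:\deg u\le m\}\ge2j+1. \tag{11}$$

Call $X$ *degenerate* if $j<d$. Fix $W$ and choose coordinates with $W=\mathbb C^j\times\{0\}$. The first $j$ components of $X$ determine $\gamma$, and the other $d-j$ components must vanish on it. By (11), this imposes at least $(d-j)(2j+1)$ independent linear conditions. The choice of $W$ has $j(d-j)$ parameters. Thus degenerate fields have codimension at least

$$\min_{0\le j<d}(d-j)(j+1)=d.$$

Pairs in which both fields are degenerate have codimension at least $2d$.

Suppose instead that $X_1$ is not degenerate; the other case is symmetric. If the brackets fail to span at $0$, a covector $\omega\ne0$ annihilates every $\operatorname{ad}_{X_1}^aX_2(0)$. Equivalently,

$$\omega(t)X_2(\gamma(t))\equiv0,\qquad \omega(t)=\omega\,(De^{tX_1}(0))^{-1},$$

where $\gamma$ is the trajectory of $X_1$. Some component $\omega_i(t)$ is not identically zero. Testing on $X_2=u\,\partial_i$ and using (11), this identity imposes at least $2d+1$ linear conditions on $X_2$. The direction of $\omega$ has $d-1$ parameters, leaving codimension at least $d+2$. This proves (H1).

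**Constant jumps with $m\ge2$.** Here $\mathcal L$ contains $X$ and $b$. If it contains a constant field $c$, it also contains the constant field $\operatorname{ad}_c^mX=m!\,X^{(m)}(c)$. Define $b_1=b$ and $b_{j+1}=X^{(m)}(b_j)$.

The vectors $b_1,\dots,b_d$ are generically independent. To see this, choose coordinates with $b=e_1$ and take $X^{(m)}=\sum_{j<d}x_j^me_{j+1}$. Thus $\mathcal L$ generically contains all constant fields, which gives (H1).

The components of $X$ are then ratios as in (H2), and they are generically independent. Condition (H4) is generic because $X^{(m)}(v)=0$ imposes $d$ conditions for each direction $v$.

For (H3), first let $m\ge3$. The fields $\partial_cX\in\mathcal L$ have degree at most $m-1$, with degree-$(m-1)$ part $DX^{(m)}c$. For fixed $v\ne0$, requiring $DX^{(m)}(v)c\in\mathbb Cv$ for all $c$ imposes $d(d-1)>d-1$ independent conditions. Hence (H3) is generic.

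If $m=2$, write $X^{(2)}(x)=Q(x,x)$ with $Q$ symmetric and bilinear. Failure of (H3) at $v$ requires $Q(v,v)=\lambda v$ for some $\lambda$, which defines a linear subspace of codimension $d-1$. Put $B=Q(v,\cdot)$. On this subspace, the quadratic part of $[\partial_cX,X]$ at $v$ equals $(4B^2-2\lambda B)c$.

Requiring this vector to lie in $\mathbb Cv$ for all $c$ is a further nontrivial condition, since it fails when $B=I$. The total codimension is at least $d>d-1$. Thus (H3) is again generic, and Proposition 4.4 completes the proof. ∎
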